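# A Backward Stability Criterion for Preconditioned Conjugate Gradients and the Choice of the Cluster Point in the Spectral Limited-Memory Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned conjugate gradient method (PCG) can stagnate far above machine precision even with an excellent preconditioner $P$. The best backward-error bound known to us contains the factor $\operatorname{cond}(P)^{1/2}$. We replace this factor by $1+\chi$, where $\chi=\|P^{-1/2}(A-P)\|\,\|P^{-1/2}\|$ and $P$ is scaled so that $\kappa^{-1}P\preceq A\preceq 2P$ with $\kappa\ge1$. Let $\varepsilon$ be the accuracy of the basic operations. Starting from zero, $N=O(\sqrt\kappa\log(1/\varepsilon))$ iterations give backward error $O((1+\chi)N\varepsilon)$, provided that $(1+\chi)N^2\varepsilon\kappa\operatorname{cond}(P)$ is below an absolute constant. Under this precision condition, PCG is backward stable without iterative refinement whenever $\|A-P\|\le\lambda_{\min}(P)$. The same holds for the spectral limited-memory preconditioner built from any orthonormal approximate eigenpairs, if the cluster point $\theta$ lies between the low-rank approximation error and $\|A\|$ and the pairs below $\theta$ are omitted. With $k$ exact dominant eigenpairs, it holds for $\lambda_{k+1}/2\le\theta\le\lambda_k$. In the normwise model of rounding errors, neither the linear dependence on $\chi$ nor the constant $1/2$ can be improved. For exact eigenpairs and $\theta\le\lambda_k$, we also determine the worst-case growth of the forward error in exact arithmetic, up to an absolute constant.

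**Key words.** preconditioned conjugate gradient method, backward stability, spectral limited-memory preconditioner, Nyström preconditioner, attainable accuracy

**MSC codes.** 65F08, 65F10, 65G50

## 1. Introduction

PCG is the standard iterative solver for a symmetric positive definite (SPD) system $Ax^*=b$ [11]. A preconditioner $P$ is normally judged by the spectrum of $P^{-1}A$, which governs the speed of convergence. The spectrum does not determine the final accuracy. Epperly, Greenbaum and Nakatsukasa [5] give experiments in which PCG is not backward stable although the preconditioned condition number is about $1.3$, and they recover the lost digits by iterative refinement. Bake, Carson and Ma [1] prove, under smallness conditions on the unit roundoff $u$, that some iterate $x_j$ has backward error $O(n^{3/2}j^2u)\operatorname{cond}(P)^{1/2}$. A good preconditioner for an ill-conditioned matrix is itself ill conditioned, so this bound is weakest where preconditioning is most useful.

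The spectral limited-memory preconditioner (sLMP) [7] moves $k$ dominant eigenvalues to a cluster point $\theta$. The Nyström preconditioner [6] has the same form. Diouane et al. chose $\theta$ to reduce the energy norm of the error in exact arithmetic, first with exact eigenpairs [2] and then with those of a nearby matrix [3]. Elzayyadi and Tabeart [4] observed that the forward error can increase substantially for $\theta=1$, even with accurate eigenpairs. They bounded the error in one application of the preconditioner and found an amplification by $\lambda_1/\theta$. Their experiments also suggest that leakage out of the dominant subspace is more harmful than mixing within it.

Their work asks how $\theta$ should be chosen when both the arithmetic and the eigenpairs are inexact. A bound for one application does not settle this, because it does not say what the iteration does with the error. The underlying question concerns all preconditioners: which of them accelerate CG without costing it accuracy?

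We give a criterion in Theorem 3.5. Under the precision condition (3.3), the loss of accuracy is controlled by a quantity $\chi$ that is at most $\|A-P\|/\lambda_{\min}(P)$ and at most $\operatorname{cond}(P)^{1/2}$. For sLMP, the criterion leads to a stable cluster point that requires no knowledge of the exact eigenvectors. With exact eigenpairs, the threshold is $\theta=\lambda_{k+1}/2$. Between this value and $\lambda_k$, the amplification found in [4] enters the precision condition but not the final backward error. At any smaller fixed multiple of $\lambda_{k+1}$, admissible errors of that size can cause a loss that is exponential in the number of iterations. All our lower bounds on accuracy are worst-case statements in the normwise error model.

We use several known ideas. Greenbaum [9] related attainable accuracy to the size of the iterates. Monotonicity of the error in the $P$-norm goes back to Hestenes and Stiefel [11]. Finite-precision convergence theory and arguments based on local orthogonality appear in [8, 15], and a potential-function analysis of exact CG appears in [13]. For randomized least-squares solvers, a good initial guess is known to improve stability [14]. The main new step is Lemma 3.4, which shows that floating-point PCG produces such a guess by itself. Its first iterations remove a large $P$-norm error while increasing the Euclidean error by at most a factor $2(1+\chi)$.

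Section 2 fixes notation, and Section 3 contains the analysis. Section 4 gives examples that establish sharpness, and Section 5 concludes.

## 2. Background

Let $A\in\mathbb R^{n\times n}$ be SPD, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_i$. We write $\|\cdot\|$ for the Euclidean norm, $\langle y,z\rangle_M=y^TMz$, $\|y\|_M^2=y^TMy$, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. Throughout, $b\ne0$ and $x_0=0$. The normwise backward error of $x$ is [12, Theorem 7.1]
$$\operatorname{berr}(x)=\frac{\|b-Ax\|}{\|A\|\|x\|}.$$

Let $V=[\widehat v_1,\dots,\widehat v_k]$ have orthonormal columns, with $1\le k<n$, and let $D=\operatorname{diag}(d_1,\dots,d_k)$ with $d_1\ge\dots\ge d_k\ge0$. For $\theta>0$, define
$$P_\theta=\theta I+\sum_{d_i>\theta}(d_i-\theta)\widehat v_i\widehat v_i^T,\qquad 
\theta P_\theta^{-1}=\prod_{d_i>\theta}\Big(I-\Big(1-\frac\theta{d_i}\Big)\widehat v_i\widehat v_i^T\Big).\tag{2.1}$$
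Then $\lambda_{\min}(P_\theta)=\theta$. For $\theta\le d_k$, the product is the sLMP analysed in [4]. For larger $\theta$, it omits the pairs below the cluster point. By *exact eigenpairs* we mean $\widehat v_i=v_i$ and $d_i=\lambda_i$.

For any SPD preconditioner $P$, the matrix $T=P^{-1}A$ is self-adjoint in $\langle\cdot,\cdot\rangle_P$. In exact arithmetic, $x^*-x_j=q_j(T)x^*$, where $q_j$ minimizes $\|q(T)x^*\|_A$ among polynomials of degree at most $j$ with $q(0)=1$. Up to termination, the roots of $q_j$ are real and positive. We define the exact-arithmetic *growth factor*
$$\Gamma=\sup_{x^*\ne0,\ j\ge0}\frac{\|x^*-x_j\|}{\|x^*\|}.$$
The first iterate is $x_1=\alpha_0Tx^*$ with $\alpha_0\ge1/\lambda_{\max}(T)$. Consequently,
$$A\preceq2P\quad\Longrightarrow\quad\Gamma\ge\max\{1,\|T\|/2-1\}\ge(1+\|T\|)/5.\tag{2.2}$$

## 3. Stability and Sensitivity Analysis

We analyse the usual Hestenes–Stiefel recurrences, without reorthogonalization, residual replacement or restarts.

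**Definition 3.1.** Let $\varepsilon\ge0$ and $\eta=\varepsilon\operatorname{cond}(P)$. An *admissible run* starts from $x_0=0$, $r_0=b$, $p_{-1}=0$ and $\beta_0=0$. While $r_j\neq0$, it satisfies
$$
\begin{aligned}
&z_j=P^{-1}r_j+f_j,\qquad \|f_j\|\le\eta\|P^{-1}r_j\|,\qquad\|f_j\|_P\le\eta\|P^{-1}r_j\|_P,\\
&|\widehat\rho_j-r_j^Tz_j|\le\varepsilon\|r_j\|\|z_j\|,\qquad\beta_j=\widehat\rho_j/\widehat\rho_{j-1}\quad(j\ge1),\\
&\|p_j-z_j-\beta_jp_{j-1}\|\le\varepsilon(\|z_j\|+\|\beta_jp_{j-1}\|),\\
&\|w_j-Ap_j\|\le\varepsilon\|A\|\|p_j\|,\\
&|\sigma_j-p_j^Tw_j|\le\varepsilon\|p_j\|\|w_j\|,\qquad\alpha_j=\widehat\rho_j/\sigma_j,\\
&\|x_{j+1}-x_j-\alpha_jp_j\|\le\varepsilon(\|x_j\|+\|\alpha_jp_j\|),\\
&\|r_{j+1}-r_j+\alpha_jw_j\|\le\varepsilon(\|r_j\|+\|\alpha_jw_j\|).
\end{aligned}
$$
If $r_j=0$, the run terminates, and we set $x_i=x_j$ and $r_i=0$ for $i>j$.

Barring underflow and overflow, the last six lines hold in floating-point arithmetic with $\varepsilon=O(n^{3/2}u)$ for a stored matrix $A$ [12, Chapter 3]. The roundings of the two divisions are absorbed into $p_j$ and $\sigma_j$.

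The first line holds for backward stable solves with $P$. It also holds for the product in (2.1). Each factor has norm at most one and is applied with normwise error $O(nu)$, so $\|f_j\|\le\varepsilon\|r_j\|/\theta$ with $\varepsilon=O(knu)$, which implies both bounds on $f_j$. This allows the stored vectors to differ from an orthonormal set by $O(nu)$ each. Using $\theta P^{-1}$ in place of $P^{-1}$ only rescales the intermediate quantities.

### 3.1. Backward-Error Analysis

We assume that
$$\kappa^{-1}P\preceq A\preceq2P,\qquad\kappa\ge1.\tag{3.1}$$
Every SPD preconditioner satisfies this after scaling. Define
$$\chi=\|P^{-1/2}(A-P)\|\,\|P^{-1/2}\|\ \le\ \min\Big\{\frac{\|A-P\|}{\lambda_{\min}(P)},\ \operatorname{cond}(P)^{1/2}\Big\}.\tag{3.2}$$
The second bound follows from $\|P^{-1/2}AP^{-1/2}-I\|\le1$. We consider $N\ge1$ iterations under the precision condition
$$(1+\chi)N^2\delta\le c_0,\qquad\delta=\varepsilon\kappa\operatorname{cond}(P),\tag{3.3}$$
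where $c_0$ is a sufficiently small absolute constant. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are also absolute. Conditions (3.1) and (3.3) are assumed in Lemmas 3.2–3.4.

In the proofs we scale $A$, $P$ and $b$ together so that $\lambda_{\min}(P)=1$. Then
$$\|y\|\le\|y\|_P\le\operatorname{cond}(P)^{1/2}\|y\|,\qquad\|P^{-1}y\|_P\le\|y\|,\qquad\|A\|\le2\operatorname{cond}(P).$$
From the computed quantities, define
$$
\begin{gathered}
e_j=A^{-1}r_j,\qquad E_j=\|e_j\|_A^2,\qquad\rho_j=\|Te_j\|_P^2,\qquad g_j=Te_j/\rho_j,\\
s_j=p_j/\widehat\rho_j,\qquad\pi_j=\|s_j\|_P^2,\qquad\Delta_j=\alpha_j\widehat\rho_j,
\end{gathered}
$$
with $s_{-1}=0$. By (3.1) and the Cauchy–Schwarz inequality,
$$E_j/\kappa\le\rho_j\le2E_j,\qquad E_j^2/\rho_j\le\|e_j\|_P^2\le\kappa E_j.\tag{3.4}$$

Since $\|r_j\|^2\le\operatorname{cond}(P)\rho_j$ and $\varepsilon\|A\|\|p_j\|^2\le2\delta\|p_j\|_A^2$, Definition 3.1 gives $\widehat\rho_j=(1+O(\eta))\rho_j$ and $\sigma_j=(1+O(\delta))\|p_j\|_A^2$. It follows that
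$$s_j=s_{j-1}+g_j+\varphi_j,\qquad\|\varphi_j\|_P=O(\eta)\big(\pi_{j-1}^{1/2}+\rho_j^{-1/2}\big),\tag{3.5}$$
and, provided that $s_j\ne0$,
$$e_{j+1}=e_j-\Delta_js_j+h_j,\qquad\Delta_j=\frac{1+O(\delta)}{\|s_j\|_A^2}.\tag{3.6}$$
Here $\Delta_js_j=\alpha_jp_j$, and
$$\|Th_j\|_P\le\|Ah_j\|=O(\varepsilon)\|A\|(\|e_j\|+\|\alpha_jp_j\|)=O(\eta)(\|e_j\|+\|\alpha_jp_j\|).\tag{3.7}$$
Also, $\|h_j\|_A\le\sqrt\kappa\,\|Th_j\|_P$ and $\|h_j\|_P\le\kappa\|Th_j\|_P$.

We measure the error by the potential
$$W_j=\|y_j\|_P^2+E_j^2\pi_{j-1},\qquad y_j=e_j-E_js_{j-1},$$
which is taken to be zero after termination. It satisfies $\|e_j\|_P^2\le2W_j$. We also track three quantities that vanish in exact arithmetic:
$$\omega_j=e_j^TAs_{j-1},\qquad\xi_j=s_j^TAs_{j-1},\qquad\Omega_j=\langle y_j,s_{j-1}\rangle_P.$$

**Lemma 3.2.** *Let $j\le N$, $r_j\ne0$ and $\delta_j=(j+1)\delta$. Then step $j$ does not break down, and*
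$$\omega_j=O(\delta_j),\qquad\rho_j\xi_j=O(\delta_j),\tag{3.8}$$
$$E_j\pi_j=O(\kappa),\qquad W_j=O(\kappa E_j),\qquad\rho_j=O(\Delta_j),\qquad\pi_j\asymp\sum_{i\le j}\rho_i^{-1},\tag{3.9}$$
$$E_{j+1}=E_j-\Delta_j+O(\delta_j)E_j,\qquad W_{j+1}\le(1+O(\delta_j))W_j.\tag{3.10}$$

*Proof.* We prove by induction that
$$|\omega_j|\le1/10,\qquad\rho_j|\xi_j|\le1,\qquad E_j\pi_{j-1}\le4\kappa.\tag{3.11}$$
This is trivial for $j=0$. Assume it at index $j$, and put $\zeta=\delta+|\omega_j|$. The constants in Steps 1–4 depend only on (3.11).

**Step 1: Sizes.** We have $\|s_{j-1}+g_j\|_P^2=\pi_{j-1}+(1+2\omega_j)/\rho_j$. Hence (3.5) gives
$$\pi_j=(1+O(\zeta))(\pi_{j-1}+\rho_j^{-1}),\qquad\|\varphi_j\|_P=O(\eta)\pi_j^{1/2},\tag{3.12}$$
where the factor $1+O(\zeta)$ lies in $[1/2,2]$. In particular, $s_j\ne0$ and $\sigma_j>0$. From (3.4), (3.11) and (3.12),
$$E_j\pi_j=O(\kappa),\qquad W_j\le13\kappa E_j,\qquad E_j^2\pi_j=O(W_j),\qquad W_j\pi_j=O(\kappa^2).$$
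Since $|e_j^TA\varphi_j|\le\rho_j^{1/2}\|\varphi_j\|_P=O(\delta)$,
$$e_j^TAs_j=1+\omega_j+O(\delta).\tag{3.13}$$
The Cauchy–Schwarz inequality and (3.6) now give $\Delta_j=O(E_j)$, while $\|s_j\|_A^2\le2\pi_j$ gives $E_j=O(\kappa\Delta_j)$. Using $\pi_j\le\kappa\|s_j\|_A^2$, we also have
$$\|s_j\|_A^2=\xi_j+s_j^TA(g_j+\varphi_j)\le\rho_j^{-1}+(2/\rho_j)^{1/2}\|s_j\|_A+O(\delta)\|s_j\|_A^2.$$
Thus $\rho_j=O(\Delta_j)$. By (3.7),
$$\|Th_j\|_P=O(\eta)W_j^{1/2}=O(\delta)\Delta_j^{1/2}.\tag{3.14}$$
Since $\|Ts_j\|_P=O(\Delta_j^{-1/2})$, applying $T$ to (3.6) yields $\rho_{j+1}=O(\Delta_j)$. These estimates show that $h_j^TAs_j$, $h_j^TAs_{j-1}$ and $e_{j+1}^TA\varphi_j$ are all $O(\delta)$.

**Step 2: Orthogonality and energy.** We have $\|h_j\|_A=O(\eta)(\kappa W_j)^{1/2}=O(\delta)E_j^{1/2}$. Equations (3.6) and (3.13) therefore give
$$\omega_{j+1}=\omega_j+O(\delta),\qquad E_{j+1}=E_j-\Delta_j+O(\zeta)E_j.$$

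**Step 3: Conjugacy.** Suppose that $r_{j+1}\neq0$. First,
$$\frac{\langle Te_j,Te_{j+1}\rangle_P}{\rho_j}=e_{j+1}^TA(s_j-s_{j-1}-\varphi_j)=\omega_{j+1}-\omega_j+\Delta_j\xi_j+O(\delta)=\Delta_j\xi_j+O(\delta).$$
Next, (3.5) at index $j+1$ gives
$$\rho_{j+1}\xi_{j+1}=\rho_{j+1}\|s_j\|_A^2+\langle Ts_j,Te_{j+1}\rangle_P+\rho_{j+1}s_j^TA\varphi_{j+1}.$$
The last term is $O(\delta)$, because $\rho_{j+1}^{1/2}\|Ts_j\|_P=O(1)$ and $\rho_{j+1}^{1/2}\|\varphi_{j+1}\|_P=O(\eta\sqrt\kappa)$. After substituting $\Delta_jTs_j=Te_j-Te_{j+1}+Th_j$, the first two terms become
$$\Delta_j^{-1}\Big[O(\delta)\rho_{j+1}+\rho_j\big(\Delta_j\xi_j+O(\delta)\big)+\langle Th_j,Te_{j+1}\rangle_P\Big].$$
By (3.14) and $\rho_j,\rho_{j+1}=O(\Delta_j)$, we conclude that $\rho_{j+1}\xi_{j+1}=\rho_j\xi_j+O(\delta)$.

**Step 4: The potential.** We have $y_{j+1}=e_j-(\Delta_j+E_{j+1})s_j+h_j$. By Steps 1 and 2,
$$y_{j+1}=y_j-E_jg_j+\psi_j,\qquad\|\psi_j\|_P=O(\zeta)W_j^{1/2}.$$
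Since $\langle y_j,g_j\rangle_P=(1-\omega_j)E_j/\rho_j$,
$$\|y_j-E_jg_j\|_P^2=\|y_j\|_P^2-(1-2\omega_j)\frac{E_j^2}{\rho_j},\qquad
\langle y_j-E_jg_j,\,s_{j-1}+g_j\rangle_P=\Omega_j-2\omega_j\frac{E_j}{\rho_j}.$$
Moreover, $E_j^2/\rho_j\le2W_j$, and Step 2 with (3.12) gives
$$E_{j+1}^2\pi_j\le E_j^2\pi_{j-1}+E_j^2/\rho_j+O(\zeta)W_j.$$
Hence $W_{j+1}\le(1+O(\zeta))W_j$ and $\Omega_{j+1}=\Omega_j+O(\zeta\kappa)$.

**Step 5: Closing the induction.** Summing the increments shows that $\omega_{j+1}$ and $\rho_{j+1}\xi_{j+1}$ are $O(\delta_j)$, and that $\Omega_{j+1}=O(N^2\delta\kappa)$. For small $c_0$, the first two conditions in (3.11) follow, and $|\Omega_{j+1}|\le2\kappa$. Then
$$E_{j+1}\pi_j=\langle e_{j+1},s_j\rangle_P-\Omega_{j+1}\le(\kappa E_{j+1}\pi_j)^{1/2}+2\kappa,$$
so $E_{j+1}\pi_j\le4\kappa$. This completes the induction and shows that $\zeta=O(\delta_j)$. Since $\sum_{j\le N}\delta_j=O(c_0)$, iterating (3.12) gives the last assertion in (3.9). ∎

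**Lemma 3.3.** *For $0\le i\le j\le N$, we have $W_j\le Ce^{-c(j-i)/\sqrt\kappa}\,W_i$.*

*Proof.* We may assume that $r_j\ne0$. By (3.10), $W_j\le2W_i$ and $E_j\le2E_i$ whenever $i\le j$. Summing the energy relation gives $\sum_{\ell=i}^{j-1}\Delta_\ell=O(E_i)$. By (3.9) and the Cauchy–Schwarz inequality,
$$(j-i)^2\le\Big(\sum_{\ell=i}^{j-1}\rho_\ell\Big)\Big(\sum_{\ell=i}^{j-1}\rho_\ell^{-1}\Big)=O(E_i\pi_{j-1}).$$
Hence $(j-i)^2E_j^2=O(E_iW_j)$.

Fix $i$ and put $F_t=4^tE_{i+2^t}/W_i$. Then $F_0=O(1)$. The last estimate, applied to the indices $i+2^t$ and $i+2^{t+1}$, gives $F_{t+1}^2\le CF_t$. Thus $F_t\le\max\{F_0,C\}$, and (3.9) yields $W_{i+2^t}=O(\kappa4^{-t})W_i$. The potential therefore halves within $O(\sqrt\kappa)$ steps from any starting index, and it at most doubles in between. ∎

These two lemmas alone cannot remove the factor $\operatorname{cond}(P)^{1/2}$, because $W_0$ can equal $\operatorname{cond}(P)\|x^*\|^2$. We next show that, while the energy is much larger than $(1+\chi)^2\|x^*\|^2$, PCG takes nearly unit steps with nearly no momentum. Such steps are almost nonexpansive in a norm that is within a factor $1+\chi$ of the Euclidean norm.

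**Lemma 3.4.** *Let $X=2(1+\chi)\|x^*\|$. There is an index $J\le\min\{N,\log\operatorname{cond}(P)\}$ such that $\|e_j\|\le X$ for $j\le J$, and either $J=N$ or $W_J=O(X^2)$.*

*Proof.* Put $K=I-T$ and
$$\|y\|_*=\max\{\|y\|,\|Ky\|_P\}.$$
By (3.1), $\|Ky\|_P\le\|y\|_P$. By (3.2), $\|Ky\|_P\le\chi\|y\|$. Therefore
$$\|Ky\|_*\le\|y\|_*,\qquad\|Ty\|_*\le2\|y\|_*,\qquad\|y\|_*\le\min\{(1+\chi)\|y\|,\ \|y\|_P\}.\tag{3.15}$$

Let $\tau\le1/10$ be a small absolute constant. Let $J$ be the first index with $E_J\le(X/\tau)^2$, or $N$ if that is smaller. For $j<J$, put $\tau_j=X/E_j^{1/2}<\tau$. We prove by induction that
$$\|e_j\|_*\le X,\qquad\|p_{j-1}\|_*\le3X\qquad(j\le J).\tag{3.16}$$
Initially, $\|e_0\|_*\le X/2$. Suppose that (3.16) holds up to an index $j<J$. The constants in the inductive step do not depend on $\tau$.

We first estimate the coefficients. Since $Te_j=e_j-Ke_j$ and $\|Ke_j\|_P\le\tau_jE_j^{1/2}$,
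$$\rho_j=(1+O(\tau_j))E_j,\qquad\rho_j\|g_j\|_A^2=1+O(\tau_j).$$
Write $t_j=\rho_j\|s_{j-1}\|_A^2$. Then
$$\rho_js_{j-1}^TAg_j=s_{j-1}^TA(e_j-Ke_j)=\omega_j+O(\tau_j)t_j^{1/2}.$$
Also, $\rho_j^{1/2}\|\varphi_j\|_A=O(\delta)$ by (3.9) and (3.12). Expanding $\xi_j$ by means of (3.5), we obtain
$$\rho_j\xi_j=t_j+\omega_j+O(\tau_j+\delta)t_j^{1/2}.$$
By (3.8), this forces $t_j=O(\tau_j^2+\delta_j)$. Expanding $\|s_j\|_A^2$ in the same way gives $\rho_j\|s_j\|_A^2=1+O(\tau_j+\delta_j)$. Hence, by (3.6) and (3.10),
$$\alpha_j=1+O(\tau_j+\delta_j),\qquad E_{j+1}=O(\tau_j+\delta_j)E_j\le E_j/4\tag{3.17}$$
for small $\tau$ and $c_0$. The same estimates hold at the earlier indices, so $\sum_{i\le j}\tau_i\le2\tau$. For $j\ge1$ they also give $\beta_j=O(E_j/E_{j-1})=O(\tau_j+\delta_j)$.

We now estimate the vectors. Definition 3.1 gives $\|p_j-Te_j-\beta_jp_{j-1}\|=O(\eta)X$. By (3.15),
$$\|p_j-Te_j\|_*=O\big(\tau_j+(1+\chi)\delta_j\big)X,$$
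and thus $\|p_j\|_*\le3X$. By (3.7), $\|h_j\|_*\le\|h_j\|_P=O(\delta)X$. Since
$$e_{j+1}=Ke_j+(Te_j-p_j)+(1-\alpha_j)p_j+h_j,$$
we find that $\|e_{j+1}\|_*\le\|e_j\|_*+O(\tau_j+(1+\chi)\delta_j)X$. Summation gives
$$\|e_{j+1}\|_*\le X/2+O\big(\tau+(1+\chi)N^2\delta\big)X\le X$$
for small $\tau$ and $c_0$. This proves (3.16), and we now fix $\tau$.

If $J\ge1$, then (3.17) gives
$$400\|x^*\|^2<E_{J-1}\le2\cdot4^{1-J}\operatorname{cond}(P)\|x^*\|^2,$$
so $J\le\log\operatorname{cond}(P)$. Finally, suppose that $J<N$. Then $E_J=O(X^2)$, and
$$\|e_J\|_P\le\|Te_J\|_P+\|Ke_J\|_P=O(X),\qquad\pi_{J-1}=O\Big(\sum_{i<J}E_i^{-1}\Big)=O(X^{-2}).$$
Hence $W_J=O(X^2)$. ∎

We can now prove the main result.

**Theorem 3.5.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $A$ and $P$ be SPD and satisfy (3.1), and let (3.3) hold. Then no admissible run breaks down in its first $N$ steps, and for $0\le j\le N$,*
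$$
\begin{aligned}
\|x^*-x_j\|&\le C(1+\chi)\big(\Phi_j+j\varepsilon\operatorname{cond}(A)\big)\|x^*\|,\\
\|b-Ax_j\|&\le C(1+\chi)\big(\Phi_j+j\varepsilon\big)\|A\|\|x^*\|,
\end{aligned}
$$
*where*
$$\Phi_j=\exp\Big(-\frac{c\,\max\{0,\ j-\log\operatorname{cond}(P)\}}{\sqrt\kappa}\Big).$$
*If, in addition, $\varepsilon>0$ and $N\ge C\sqrt\kappa\log(1/\varepsilon)$, then*
$$\operatorname{berr}(x_N)\le C(1+\chi)N\varepsilon.$$

*Proof.* Use Lemma 3.4 up to index $J$, and Lemma 3.3 with $i=J$ afterwards. This gives $\|e_j\|=O(\Phi_jX)$ for all $j\le N$. We have $\alpha_jp_j=e_j-e_{j+1}+h_j$ and $\|h_j\|=O(\delta)(\|e_j\|+\|\alpha_jp_j\|)$, so $\|\alpha_jp_j\|=O(X)$ for $j<N$. By (3.7),
$$\|Ah_j\|=O(\varepsilon)\|A\|X,\qquad\|h_j\|=O(\varepsilon\operatorname{cond}(A))X.$$

Let $a_j=x^*-x_j-e_j$, so that $Aa_j$ is the gap between the true and the updated residual. Then $a_0=0$, and the update of $x_j$ gives
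$$\|a_{j+1}-a_j+h_j\|\le\varepsilon(\|x_j\|+\|\alpha_jp_j\|)\le\varepsilon(\|a_j\|+O(X)).$$
Since $N\varepsilon\operatorname{cond}(A)\le2N\delta\le2c_0$, it follows that $\|a_j\|=O(j\varepsilon\operatorname{cond}(A))X=O(X)$. The same recurrence, multiplied by $A$, then gives $\|Aa_j\|=O(j\varepsilon)\|A\|X$. Both error bounds follow from $x^*-x_j=e_j+a_j$.

For the last assertion, (3.3) gives $\operatorname{cond}(P)\le1/\varepsilon$, so the lower bound on $N$ makes $\Phi_N\le\varepsilon$. For small $c_0$, the forward-error bound then gives $\|x_N\|\ge\|x^*\|/2$, and the residual bound completes the proof. ∎

If $\|A-P\|\le\lambda_{\min}(P)$, then $A\preceq2P$ and $\chi\le1$. Under (3.3), Theorem 3.5 then gives backward error $O(N\varepsilon)$. This case allows $P$ and $P^{-1}A$ to be ill conditioned simultaneously, and it requires no low-rank structure. Similarly, any positive semidefinite $\widehat A$ with $\|A-\widehat A\|\le\theta$ gives a preconditioner $P=\widehat A+\theta I$ with $A\preceq P$ and $\chi\le2$.

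### 3.2. Sensitivity Analysis

We now apply the criterion to sLMP. The accuracy of the spectral information enters through the single number
$$\theta_\star=\|A-VDV^T\|.$$

**Corollary 3.6.** *Let $P=P_\theta$, and suppose that either*

1. *$V$ and $D$ are arbitrary as in Section 2, and $\theta_\star\le\theta\le\lambda_1$; or*
2. *the eigenpairs are exact, and $\lambda_{k+1}/2\le\theta\le\lambda_k$.*

*If $\varepsilon>0$, $N\ge C(\theta/\lambda_n)^{1/2}\log(1/\varepsilon)$ and $N^2\varepsilon\operatorname{cond}(A)\le c$, then every admissible run satisfies*
$$\operatorname{berr}(x_N)\le CN\varepsilon,\qquad\max_{j\le N}\|x^*-x_j\|\le C\|x^*\|.$$

*Proof.* In the first case, $0\preceq P-VDV^T\preceq\theta I$, so $-2\theta I\preceq A-P\preceq\theta I$. Testing $A-VDV^T$ on a vector orthogonal to $V$ shows that $\theta\ge\lambda_n$. In the second case, $\|A-P\|\le\theta$ and $\theta\ge\lambda_n/2$.

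In both cases $A\preceq2P$, $\chi\le2$, $P\preceq(3\theta/\lambda_n)A$ and $\operatorname{cond}(P)\le3\lambda_1/\theta$. Theorem 3.5 applies with $\kappa=3\theta/\lambda_n$ and $\delta\le9\varepsilon\operatorname{cond}(A)$. ∎

The perturbation-weighted median of [4] depends on the errors in the individual eigenvectors. In contrast, $\theta_\star$ can be estimated from products with $A$. Overestimating it by a constant factor, up to $\lambda_1$, changes the iteration bound by only a constant factor.

For Rayleigh–Ritz pairs we can determine both the growth factor and the conditioning. Let $[V,V_\perp]$ be orthogonal, and put $R=V_\perp^TAV$ and $B=V_\perp^TAV_\perp$.

**Theorem 3.7.** *Suppose that $D=V^TAV$ and $\|B\|\le\theta\le d_k$. Then, for $P=P_\theta$,*
$$\frac15\Big(1+\frac{\|R\|}\theta\Big)\le\Gamma\le C\Big(1+\frac{\|R\|}\theta\Big),\qquad
\frac\theta{\lambda_n}\le\frac{\lambda_{\max}(T)}{\lambda_{\min}(T)}\le\frac{10\,\theta}{\lambda_n}.$$

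*Proof.* In the basis $[V,V_\perp]$,
$$A=\begin{bmatrix}D&R^T\\R&B\end{bmatrix}\preceq2\begin{bmatrix}D&0\\0&B\end{bmatrix}\preceq2\begin{bmatrix}D&0\\0&\theta I\end{bmatrix}=2P.$$
Since $\|A-P\|\le\theta+\|R\|$, Theorem 3.5 with $\varepsilon=0$ gives the upper bound on $\Gamma$. The matrix $T$ contains the block $R/\theta$, so (2.2) gives the lower bound.

The quotient $y^TAy/y^TPy$ equals one at $\widehat v_1$ and is at most $\lambda_n/\theta$ at $v_n$. This proves the lower bound on the eigenvalue ratio. For $y=Vy_1+V_\perp y_2$, we have $\|Vy_1\|_A\le\|y\|_A+\theta^{1/2}\|y\|$. Since $\theta\ge\|B\|\ge\lambda_n$,
$$y^TPy\le2\|y\|_A^2+3\theta\|y\|^2\le(5\theta/\lambda_n)\|y\|_A^2.$$
Together with $\lambda_{\max}(T)\le2$, this proves the upper bound. ∎

Both $\|R\|$ and $\|B\|$ depend only on the range of $V$, which supports the distinction between leakage and mixing made in [4]. If $\phi$ is the largest angle between this range and the dominant subspace, then $\|B\|\le\lambda_{k+1}+\lambda_1\sin^2\phi$, whereas $\|R\|$ can be of first order in $\sin\phi$. For $\|B\|\le\theta\le\min\{\|R\|,d_k\}$, the product of $\Gamma$ and the preconditioned condition number is within absolute constants of $\|R\|/\lambda_n$. In this range, reducing one of them increases the other.

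The Nyström approximation $\widehat A=AVD^{-1}V^TA$ avoids this trade-off and uses the same products $AV$. Indeed,
$$A-\widehat A=V_\perp(B-RD^{-1}R^T)V_\perp^T$$
has norm at most $\|B\|$. Corollary 3.6 therefore applies with $\theta=\|B\|$ to the sLMP built from the eigenpairs of $\widehat A$, however large $\|R\|$ is.

### 3.3. Error-Growth Analysis

We now take exact eigenpairs and exact arithmetic, and allow $\theta<\lambda_{k+1}/2$. The argument modifies the small roots of the CG polynomial. Splitting the spectrum at a Ritz value is a familiar device in the regularization theory of CG [10].

**Lemma 3.8.** *Let $q$ be a polynomial with $q(0)=1$ whose roots are real and positive, and let $s,\theta>0$. There is a polynomial $\widetilde q$ of no larger degree, with $\widetilde q(0)=1$, such that*
$$|\widetilde q|\le|q|\ \text{ on }[s,\infty)\cup\{\theta\},\qquad|\widetilde q|\le\gamma(s):=\max\{1,s/\theta-1\}\ \text{ on }[0,s].$$

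*Proof.* Keep the factors $1-t/t_i$ with $t_i\ge s$, which lie in $[0,1]$ on $[0,s]$. Let $t_1,\dots,t_m<s$ be the other roots. We may assume that $m\ge1$. If $\theta\ge s$, it suffices to move each of these roots to $s$.

If $\theta<s$, put $b_i=1/t_i-1/s>0$ and $y=\min\{1/\theta,\ 1/s+\sum_ib_i\}$. Replace the product of the $m$ factors by
$$(1-yt)(1-t/s)^{m-1}.$$
Its modulus is at most $\gamma(s)$ on $[0,s]$. For $t\ge s$, expansion of the product gives
$$\prod_i\big(t/s-1+tb_i\big)\ge(t/s-1)^{m-1}\Big(t/s-1+t\sum_ib_i\Big)\ge(t/s-1)^{m-1}(yt-1)\ge0.$$

At $t=\theta$, the new product vanishes if $y=1/\theta$. Otherwise $\theta\sum_ib_i<a:=1-\theta/s$, and
$$\prod_i(a-\theta b_i)\ge a^{m-1}\Big(a-\theta\sum_ib_i\Big)=(1-\theta/s)^{m-1}(1-y\theta)>0.$$
This proves the required comparison at $\theta$. ∎

**Theorem 3.9.** *Let the eigenpairs be exact, let $0<\theta\le\lambda_k$, and define*
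$$G=\max\Big\{1,\ \max_{i>k}\min\Big\{\frac{\lambda_i}\theta,\sqrt{\frac{\lambda_1}{\lambda_i}}\Big\}\Big\}\le\Big(\frac{\lambda_1}\theta\Big)^{1/3}.$$
*Then, for $P=P_\theta$,*
$$G/5\le\Gamma\le\sqrt2\,G,\qquad\Gamma\le\max\{1,\lambda_{k+1}/\theta-1\}.$$
*In particular, if $\theta\ge\lambda_{k+1}/2$, the exact-arithmetic forward error never exceeds its initial value.*

*Proof.* The bound on $G$ follows from $\min\{a,b\}\le a^{1/3}b^{2/3}$.

Use the preconditioner $\theta P_\theta^{-1}$. The preconditioned eigenvalues are $\mu_i=\theta$ for $i\le k$ and $\mu_i=\lambda_i$ for $i>k$. The CG polynomial $q$ at step $j$ minimizes $\sum_i\nu_iq(\mu_i)^2$, where $\nu_i=\lambda_i(v_i^Tx^*)^2$.

For $t\ge\lambda_n$, let $S_t=\{i:\lambda_i\le t\}$ and $s(t)=\max_{i\in S_t}\mu_i$. Every index outside $S_t$ has $\mu_i\in[s(t),\infty)\cup\{\theta\}$. Compare $q$ with the polynomial from Lemma 3.8 for $s=s(t)$. That polynomial is no larger in modulus outside $S_t$, so optimality gives
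$$\sum_{i\in S_t}\nu_iq(\mu_i)^2\le\gamma(s(t))^2\sum_{i\in S_t}\nu_i.\tag{3.18}$$
Since $1/\lambda_i=\int_{\lambda_i}^\infty t^{-2}\,dt$,
$$\|x^*-x_j\|^2=\int_{\lambda_n}^\infty t^{-2}\sum_{i\in S_t}\nu_iq(\mu_i)^2\,dt.\tag{3.19}$$
The same formula with $q=1$ gives $\|x^*\|^2$. As $s(t)\le\max\{\theta,\lambda_{k+1}\}$, we obtain $\Gamma\le\max\{1,\lambda_{k+1}/\theta-1\}$.

Next, let $t_*$ be the smallest $\lambda_i$ with $i>k$ and $\lambda_i/\theta>G$, or $\infty$ if there is none. The definition of $G$ gives $\lambda_1/t_*\le G^2$. For $t<t_*$, use (3.18) with $\gamma(s(t))\le G$. For $t\ge t_*$, bound the sum in (3.19) by $\|x^*\|_A^2\le\lambda_1\|x^*\|^2$. This yields $\Gamma^2\le2G^2$.

For the lower bound, we may assume that $G>1$. Let $i>k$ attain $G$, and take $x^*=v_1+av_i$ with $a=\min\{1,\theta\lambda_1^{1/2}\lambda_i^{-3/2}\}$. The first step length is
$$\alpha_0=\frac{\lambda_1\theta+\lambda_i^2a^2}{\lambda_1\theta^2+\lambda_i^3a^2}\ge\frac1{2\theta}.$$
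The error along $v_i$ after this step has modulus at least $\alpha_0\lambda_ia-a\ge G/2-1$. Therefore
$$\Gamma\ge\max\{1,(G-2)/\sqrt8\}\ge G/5.\tag{3.20}$$
This completes the proof. ∎

## 4. Worst-Case Examples

This section shows that the dependence on $\chi$ and the threshold $\lambda_{k+1}/2$ are sharp for admissible runs. The examples are analytic. They do not assert that a particular IEEE computation attains the worst case.

Growth of the iterates turns into lost accuracy as follows. Take a run that terminates at $x^*$, and add $\varepsilon\|x_j\|v_1$ in the update that produces $x_j$. Definition 3.1 permits this if that update was exact. The iterates do not enter the other recurrences, so the new run terminates at a vector $\widehat x$ with
$$\|b-A\widehat x\|=\varepsilon\|A\|\|x_j\|.\tag{4.1}$$
Over exact runs, the supremum of $\|x_j\|/\|x^*\|$ is at least $\max\{1,\Gamma-1\}\ge\Gamma/2$. Hence, for every $A$ and $P$, some right-hand side and some admissible run give
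$$\|b-A\widehat x\|\ge\tfrac13\,\Gamma\varepsilon\|A\|\|x^*\|.\tag{4.2}$$
The lower bounds in Theorems 3.7 and 3.9 are thus also lower bounds on the worst-case final residual.

### 4.1. The dependence on $\chi$

**Proposition 4.1.** *Let $P$ be any SPD matrix of order $n\ge2$, and let $0\le t\le\operatorname{cond}(P)^{1/2}/2$. There is a matrix $A$ with $\frac12P\preceq A\preceq\frac32P$ and $\chi=t$ for which some admissible run terminates with*
$$\|b-A\widehat x\|\ge\tfrac1{15}(1+\chi)\,\varepsilon\|A\|\|x^*\|.$$

*Proof.* Scale so that $\lambda_{\min}(P)=1$. Let $y$ and $z$ be orthonormal eigenvectors of $P$ for its largest and smallest eigenvalues, and set $A=P+t(yz^T+zy^T)$. The eigenvalues of $T$ belong to $\{1,\ 1\pm t\operatorname{cond}(P)^{-1/2}\}$. Moreover, $\chi=t$ and $Ty=y+tz$. The result follows from (2.2) and (4.2). ∎

Thus, for any ill-conditioned preconditioner, spectral equivalence to $A$ does not guarantee backward stability in this model.

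### 4.2. Cluster points below the threshold

Let $\theta=\lambda_{k+1}/\mu$ for a fixed $\mu>2$. By Theorem 3.9, the growth in exact arithmetic is at most $\mu-1$. Errors in applying the preconditioner can make it exponentially larger.

**Proposition 4.2.** *Let $\mu>2$, $k\ge1$ and $0<\eta<1$. There are an SPD system of order $k+1$, an sLMP with exact eigenpairs and $\theta=\lambda_{k+1}/\mu$, and an $\varepsilon>0$ with $\varepsilon\operatorname{cond}(A)\le\varepsilon\operatorname{cond}(P_\theta)=\eta$, such that an admissible run terminates after $k+1$ steps with*
$$\|b-A\widehat x\|\ge\frac{(\mu-1)^k-1}{\sqrt{k+1}}\,\varepsilon\|A\|\|x^*\|.$$

*Proof.* For $\lambda>\mu$, take
$$A=\operatorname{diag}(\lambda I_k,\mu),\qquad\theta=1,\qquad x^*=(1,\dots,1)^T,\qquad\varepsilon=\eta/\lambda.$$
Then $P_\theta=\operatorname{diag}(\lambda I_k,1)$. Fix distinct $t_1,\dots,t_k\in[1-\eta,1)$, and run exact PCG with
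$$z_j=\operatorname{diag}(t_1/\lambda,\dots,t_k/\lambda,1)\,r_j.$$
This run is admissible, since $\|f_j\|\le\varepsilon\|r_j\|/\theta$. It terminates after $k+1$ steps.

Its polynomial $q_k$ minimizes $\lambda\sum_iq(t_i)^2+\mu q(\mu)^2$. The competitor $\prod_i(1-t/t_i)$ bounds this minimum independently of $\lambda$. As $\lambda\to\infty$, we therefore have $q_k(t_i)\to0$ for every $i$, and interpolation gives $q_k\to\prod_i(1-t/t_i)$. For large $\lambda$, it follows that $|q_k(\mu)|>(\mu-1)^k$, so $\|x_k\|\ge(\mu-1)^k-1$. Now apply (4.1). ∎

Since $\eta$ is arbitrary, the precision conditions of Section 3 can be met for any prescribed $N$. Hence the constant $2$ in (3.1) and the constant $1/2$ in Corollary 3.6 cannot be relaxed, even at the cost of additional polynomial factors in $n$ and $N$. The application errors used here lie in the dominant subspace and have relative size at most $\varepsilon\lambda_1/\theta$, which is the amplification identified in [4].

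### 4.3. The example of Elzayyadi and Tabeart

The matrix in [4, Figure 1] has $\lambda_1=10^8$, $\lambda_k=10^6$, and $4900$ further eigenvalues equally spaced in $[1,10^5]$. One of these is approximately $450.07$, so $450\le G\le465$ for $\theta=1$. By (3.20) and Theorem 3.9, the growth factor lies between $150$ and $660$ in exact arithmetic. For $5\times10^4\le\theta\le10^6$, it equals one.

The reference curve in that figure comes from CG applied to the matrix with eigenvalues $\mu_i$, with the same solution $x^*$. That iteration uses the weights $\mu_i(v_i^Tx^*)^2$, whereas PCG uses $\lambda_i(v_i^Tx^*)^2$. The two iterations already differ in exact arithmetic, so their comparison does not isolate rounding errors. Our results show that substantial growth can occur for this matrix without rounding. They concern the worst right-hand side, and we have not analysed the particular random one used in [4].

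## 5. Conclusion

For $\kappa^{-1}P\preceq A\preceq2P$ and under the precision condition (3.3), floating-point PCG reaches backward error $O((1+\chi)N\varepsilon)$ in $N=O(\sqrt\kappa\log(1/\varepsilon))$ iterations. In the normwise error model, both the linear dependence on $\chi$ and the constant $2$ are necessary. In this regime, a preconditioner that approximates $A$ to within its own smallest eigenvalue needs no iterative refinement.

For sLMP, this gives a rule for the cluster point: take $\theta$ at the level of $\|A-VDV^T\|$, and omit the pairs below it. With Rayleigh–Ritz pairs in the range of Theorem 3.7, leakage can force a trade-off between conditioning and growth. Nyström pairs formed from the same matrix products avoid it.

We have not optimized condition (3.3). It excludes numerically singular problems, including the experiments of [4] with $\operatorname{cond}(A)=10^{16}$. It also excludes the unstable Nyström example of [5], where $\operatorname{cond}(A)\approx6\times10^{13}$. Extending the criterion to truncated iterations on such problems is left open.
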